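\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{Armijo}{Armijo step size}
\newtheorem*{Adaptive}{Adaptive step size}
\newtheorem*{Diminishing}{Diminishing step size}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
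\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The objective values of the multiobjective conditional gradient method can converge arbitrarily slowly on a convex quadratic problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:}
For convex multiobjective problems, the conditional gradient method brings at least one objective within $O(1/k)$ of its limit after $k$ iterations. We show that no rate holds for the whole vector of objectives, even with quadratic data. We construct one problem with ten convex quadratic objectives, nine of them strongly convex, on a polytope in $\R^{19}$. For every positive sequence $a_k\to0$, there are starting points from which the objective vector converges to a weakly Pareto optimal value with an error that is not $O(a_k)$. Slow convergence also occurs with positive probability: for every $\gamma>0$, a problem of the same kind, whose size depends on $\gamma$, has error eventually at least $(\ln k)^{-\gamma}$ from almost every starting point in an open set. The results hold for the diminishing step size and for the adaptive step size with the exact Lipschitz constant. They also hold for Armijo searches that do not shorten the step too much, with a problem that depends on the line search parameters.

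\vspace{12pt}
\section{Introduction}

A descent method for multiobjective optimization decreases several functions at once, without fixing weights for them in advance; see \cite{FliegeSvaiter}. Each run contributes one point to an approximation of the Pareto frontier, namely the limit of its vector of objective values. It is therefore natural to ask how many iterations are needed before this vector is close to its limit.

We study this question for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x):=(f_1(x),\ldots,f_m(x)),\qquad f_j=g_j+h_j,
\end{equation}
where the functions $g_j:\R^n\to\R\cup\{+\infty\}$ are convex and the functions $h_j:\R^n\to\R$ are convex and smooth. If every $g_j$ is the indicator function of a compact convex set $\C$, then \eqref{eq:problem} is the constrained problem
\begin{equation}\label{eq:constrained}
\min_{x\in\C}\ (h_1(x),\ldots,h_m(x)).
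\end{equation}

Assun\c c\~ao, Ferreira and Prudente extended the conditional gradient method of Frank and Wolfe \cite{FrankWolfe} to problem \eqref{eq:constrained} in \cite{AFP21} and to problem \eqref{eq:problem} in \cite{AFP23}. Variants of it appear in \cite{ChenTangYang,ChenZhaoTangYang,GebrieFukuda}. Let $(x^k)$ be the generated sequence and let $f_j^*:=\lim_k f_j(x^k)$. For the Armijo, adaptive and diminishing step sizes, \cite[Remarks~2 and~3]{AFP23} give
\begin{equation}\label{eq:known}
\min_{1\le j\le m}\big(f_j(x^k)-f_j^*\big)\le \frac{\mathrm{const}}{k}.
\end{equation}
This order is already sharp for $m=1$; see \cite{CanonCullum} for the classical lower bound. Gon\c calves, Gon\c calves and Melo \cite{GGM} obtained faster rates for the same minimum under additional assumptions. They also obtained rates for the iterates when all the objectives are strongly convex.

Estimate \eqref{eq:known} controls only the objective that is closest to its limit. The error of the whole vector is measured by
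\begin{equation}\label{eq:error}
\E_k:=\max_{1\le j\le m}\big(f_j(x^k)-f_j^*\big).
\end{equation}
With arbitrary smooth data and the adaptive step size, it is easy to make $\E_k$ decay slowly: take $\C=[0,1]$, $h_2(x)=x$, and an increasing convex $h_1$ that is very flat at $0$. Such examples exploit the absence of a H\"olderian error bound. Convex quadratic systems always have one \cite{WangPang}, so one might expect $\E_k$ to decay at least as a power of $k$ for quadratic objectives on a polytope.

In this paper we prove that no rate holds for this class. For each $N\ge2$ we construct an instance of \eqref{eq:constrained} with $3N+4$ convex quadratic objectives on a polytope in $\R^{6N+7}$, together with an open set of starting points. From almost all of these points, $\E_k\ge(\ln k)^{-\gamma}$ for every $\gamma>2/N$ and all large $k$. Moreover, given any positive sequence $a_k\to0$, the ratio $\E_k/a_k$ is unbounded for a residual set of these points. All objectives but one are strongly convex. This exception is necessary, since $\E_k=O(k^{-1/2})$ when all of them are.

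The results cover the diminishing step size and the adaptive step size with the exact Lipschitz constant. They also cover Armijo searches with parameter at most $1/2$ whose reduction factors are at least some $\omega_1>1/2$, and those based on quadratic interpolation under a mild condition on the safeguards. The instance depends on the line search parameters. The limit points in our examples are weakly Pareto optimal, which is what \cite{AFP23} guarantees, but they are not Pareto optimal.

The closest negative results that we know are those of Bolte, Combettes and Pauwels \cite{BCP}. They construct smooth convex functions for which the scalar Frank--Wolfe iterates do not converge, while the function values still converge at the rate $O(1/k)$. Here the function values themselves are slow, which cannot happen for $m=1$. Our construction uses three known ideas. The first is the zigzagging of the method near a face \cite{CanonCullum}. The second is that a fast oscillation can produce a prescribed slow motion, as in extremum seeking control \cite{Durr}. The third is that frequencies of Liouville type are topologically generic \cite[Chapter~2]{Oxtoby} and can cause long hitting times on a torus \cite{GalatoloPeterlongo}. Our contribution is to make the min--max subproblem generate a linear flow on a torus, with exactly prescribed frequencies, and to make two objectives record how closely this flow has approached two given points.

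Section~\ref{sec:prelim} fixes the notation and collects auxiliary results. Section~\ref{sec:method} recalls the method and the available upper bounds. In Section~\ref{sec:problem} we define the quadratic problem and solve its subproblem in closed form. The lower bounds are proved in Section~\ref{sec:lower}, where the main result is Theorem~\ref{th:main}. Section~\ref{sec:conclusions} lists the cases that remain open.

\section{Preliminaries}\label{sec:prelim}

We write $\J:=\{1,\ldots,m\}$ and $e:=(1,\ldots,1)\in\R^m$, and $\preceq$ denotes the componentwise order. A point is {\it weakly Pareto optimal} if no other point is strictly better in all objectives. It is {\it Pareto optimal} if no other point is at least as good in all objectives and strictly better in one. We identify $\mathbb{C}$ with $\R^2$ and denote the imaginary unit by $\ii$. The Euclidean norm is $\|\cdot\|$, and
$$
|\vartheta|_{\mathbb T}:=\max_{1\le i\le N}\dist(\vartheta_i,2\pi\Z),\qquad \vartheta\in\R^N.
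$$
A subset of an open set $\U\subset\R^n$ is {\it residual} if it contains a countable intersection of dense open subsets of $\U$. By Baire's theorem, it is then dense in $\U$.

The first two lemmas are classical. See \cite{Polyak} and \cite[Lemma~13.13]{Beck} for the first, and \cite[Chapter~XXIII]{HardyWright} for the second.

\begin{lemma}\label{le:seq}
Let $(u_k)$ be a nonnegative sequence and let $\Gamma>0$.
\begin{itemize}
\item[(i)] If $u_{k+1}\le u_k-\Gamma u_k^2$ for all $k\ge0$, then $u_k\le1/(\Gamma k)$ for all $k\ge1$.
\item[(ii)] If $u_{k+1}\le(1-\lambda_k)u_k+\Gamma\lambda_k^2/2$ for all $k\ge0$, where $\lambda_k=2/(k+2)$, then $u_k\le2\Gamma/k$ for all $k\ge1$.
\end{itemize}
\end{lemma}

\begin{lemma}[Kronecker]\label{le:kronecker}
Let $\alpha\in\R^N$ have rationally independent coordinates. Then, for every $\vartheta\in\R^N$, we have $\liminf_{\tau\to+\infty}|\tau\alpha-\vartheta|_{\mathbb T}=0$.
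\end{lemma}

For $N\ge2$, $\alpha\in(0,\infty)^N$ and $\rho\in(0,1)$, we define
$$
q_\alpha(\rho):=\min\big\{q\in\Z \mid q\ge1,\ \dist(q\alpha_i/\alpha_1,\Z)\le\rho\ \text{ for } i=2,\ldots,N\big\}.
$$
This number is finite by Dirichlet's approximation theorem. We will use the condition
\begin{equation}\label{eq:dioph}
\inf_{0<\rho<1}\ \rho^{2/\gamma-1}\,q_\alpha(\rho)>0.
\end{equation}
The following fact is standard, and we include its short proof.

\begin{lemma}\label{le:dioph}
Every $\alpha\in(0,\infty)^N$ satisfies \eqref{eq:dioph} with $\gamma=2$. Almost every $\alpha$ satisfies it for all $\gamma\in(2/N,2]$.
\end{lemma}
\begin{proof}
The first statement holds because $q_\alpha(\rho)\ge1$. Fix $\gamma\in(2/N,2)$ and set $a:=\gamma/(2-\gamma)$, so that $a(N-1)>1$. The set of $\xi\in[0,1]^{N-1}$ with $\max_i\dist(q\xi_i,\Z)\le q^{-a}$ has measure at most $(2q^{-a})^{N-1}$, which is summable in $q$. By the Borel--Cantelli lemma, for almost every $\xi\in\R^{N-1}$ there is $C>0$ such that $\max_i\dist(q\xi_i,\Z)\ge Cq^{-a}$ for all $q\ge1$. Taking $\xi=(\alpha_2,\ldots,\alpha_N)/\alpha_1$, we obtain $q_\alpha(\rho)\ge(C/\rho)^{1/a}$ for almost every $\alpha$. This is \eqref{eq:dioph}, since $1/a=2/\gamma-1$. It remains to apply this to a sequence of values of $\gamma$ decreasing to $2/N$.
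\end{proof}

\section{The generalized conditional gradient method}\label{sec:method}

In this section we consider problem \eqref{eq:problem} under the assumptions used in \cite{AFP23} for the convex case:
\begin{itemize}
\item[{\bf (A1)}] Each $g_j$ is proper, convex and lower semicontinuous, the set $\dom(G):=\bigcap_j\dom(g_j)$ is nonempty and compact, and each $g_j$ is Lipschitz continuous on it;
\item[{\bf (A2)}] Each $h_j$ is convex and has an $L$-Lipschitz continuous gradient.
\end{itemize}
Let $\Omega>0$ bound the diameter of $\dom(G)$. The {\it gap function} is
\begin{equation}\label{eq:gap}
\theta(x):=\min_{u\in\R^n}\max_{j\in\J}\big(g_j(u)-g_j(x)+\langle\nabla h_j(x),u-x\rangle\big),\qquad x\in\dom(G).
\end{equation}
It is nonpositive. If $p$ attains the minimum in \eqref{eq:gap} and $d:=p-x$, then, by \cite[Lemma~6]{AFP23},
\begin{equation}\label{eq:descent}
F(x+\lambda d)\preceq F(x)+\Big(\lambda\theta(x)+\frac L2\lambda^2\|d\|^2\Big)e,\qquad\forall\lambda\in[0,1].
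\end{equation}

\medskip
\hrule
\begin{algorithm}\label{alg}
{\bf Generalized conditional gradient method \cite{AFP23}}
\begin{description}
\item[Step 0.] Take $x^0\in\dom(G)$ and $k=0$.
\item[Step 1.] Let $p^k$ be any minimizer in \eqref{eq:gap} for $x=x^k$, and let $d^k:=p^k-x^k$. Stop if $\theta(x^k)=0$.
\item[Step 2.] Choose $\lambda_k\in(0,1]$, let $x^{k+1}:=x^k+\lambda_kd^k$, increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}
\hrule
\medskip

The three step size strategies of \cite{AFP23} are the following.

\begin{Armijo}
Fix $\zeta\in(0,1)$ and $0<\omega_1<\omega_2<1$. Starting from $\lambda=1$, replace $\lambda$ by a number in $[\omega_1\lambda,\omega_2\lambda]$ until
\begin{equation}\label{eq:armijo}
F(x^k+\lambda d^k)\preceq F(x^k)-\zeta\lambda|\theta(x^k)|e,
\end{equation}
and then take $\lambda_k:=\lambda$.
\end{Armijo}

\begin{Adaptive}
Take $\lambda_k:=\min\{1,|\theta(x^k)|/(L\|d^k\|^2)\}$.
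\end{Adaptive}

\begin{Diminishing}
Take $\lambda_k:=2/(k+2)$.
\end{Diminishing}

We treat the first two strategies together by means of the following notion.

\begin{definition}
Let $\zeta\in(0,1/2]$ and $\chi\in(1-\zeta,1]$. The step sizes are called \emph{$(\zeta,\chi)$-long} if, for every $k$, inequality \eqref{eq:armijo} holds with $\lambda=\lambda_k$ and
\begin{equation}\label{eq:long}
\lambda_k\ge\min\Big\{1,\frac{\chi|\theta(x^k)|}{L\|d^k\|^2}\Big\}.
\end{equation}
\end{definition}

Consider problem \eqref{eq:constrained} with quadratic objectives. We say that the Armijo search uses {\it quadratic interpolation} if it computes each new trial as follows. It selects an index $j$ for which \eqref{eq:armijo} fails, minimizes $h_j$ along the line $x^k+\R d^k$, and projects the minimizing step onto $[\omega_1\lambda,\omega_2\lambda]$.

\begin{lemma}\label{le:long}
Let $\zeta\in(0,1/2]$.
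\begin{itemize}
\item[(i)] The adaptive step sizes are $(\zeta,1)$-long.
\item[(ii)] If $\omega_1>1/2$, the Armijo step sizes are $(\zeta,\chi)$-long with $\chi=\min\{1,2(1-\zeta)\omega_1\}$.
\item[(iii)] For problem \eqref{eq:constrained} with convex quadratic objectives, the Armijo step sizes with quadratic interpolation are $(\zeta,1)$-long if $2(1-\zeta)\omega_2\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:descent}, inequality \eqref{eq:armijo} holds for every $\lambda\in(0,1]$ with $\lambda\le2(1-\zeta)|\theta(x^k)|/(L\|d^k\|^2)$. This gives (i) and (ii). For (iii), write $h_j(x^k+\lambda d^k)-h_j(x^k)=-a\lambda+b\lambda^2/2$, where $a\ge|\theta(x^k)|$ and $0\le b\le L\|d^k\|^2$. If \eqref{eq:armijo} fails for $j$, then $b>0$ and $\lambda>2(1-\zeta)a/b$, so that $a/b<\omega_2\lambda$. The next trial is therefore at least $a/b\ge|\theta(x^k)|/(L\|d^k\|^2)$.
\end{proof}

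Item (iii) applies to the values $\zeta=10^{-4}$, $\omega_1=0.05$ and $\omega_2=0.95$ chosen in the experiments of \cite{AFP23}.

The next proposition records the upper bounds with which our results should be compared. It follows from the arguments of \cite{AFP23,GGM}, applied to the merit function of \cite{TFY}.

\begin{proposition}\label{pr:upper}
Assume (A1)--(A2), and let $(x^k)$ be an infinite sequence generated by Algorithm~\ref{alg} with $(\zeta,\chi)$-long or diminishing step sizes. Then $(F(x^k))$ converges and \eqref{eq:known} holds. If every $h_j$ is strongly convex, then $\E_k=O(k^{-1/2})$.
\end{proposition}
\begin{proof}
By \eqref{eq:armijo} or \eqref{eq:descent}, the bounded sequence $F(x^k)+2L\Omega^2e/(k+1)$ is nonincreasing. Hence $F(x^k)\to F(x^*)$ for any limit point $x^*$, and
\begin{equation}\label{eq:almost}
F(x^*)\preceq F(x^k)+\frac{2L\Omega^2}{k+1}e.
\end{equation}
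Let $u_k:=\max_{x\in\dom(G)}\min_j(f_j(x^k)-f_j(x))$. Convexity gives $0\le u_k\le|\theta(x^k)|$. For long steps we obtain $u_{k+1}\le u_k-\zeta\min\{u_k,\chi u_k^2/(L\Omega^2)\}$, which is at most $u_k-\Gamma u_k^2$ for some $\Gamma>0$ because $u_k\le u_0$. For diminishing steps we obtain $u_{k+1}\le(1-\lambda_k)u_k+L\Omega^2\lambda_k^2/2$. In both cases Lemma~\ref{le:seq} yields $u_k=O(1/k)$, which implies \eqref{eq:known}.

Suppose that every $h_j$ is $\mu$-strongly convex. Taking $x=(x^k+x^*)/2$ in the definition of $u_k$ and using \eqref{eq:almost}, we get
$$
u_k\ge\frac\mu8\|x^k-x^*\|^2-\frac{L\Omega^2}{k+1}.
$$
Thus $\|x^k-x^*\|=O(k^{-1/2})$. The last statement follows because $F$ is Lipschitz continuous on $\dom(G)$.
\end{proof}

\section{The multiobjective quadratic problem}\label{sec:problem}

From now on we fix an integer $N\ge2$, $\zeta\in(0,1/2]$ and $\chi\in(1-\zeta,1]$. Since $\chi>1-\zeta$, we can choose $\overline W>1$ and then $K$ such that
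\begin{equation}\label{eq:WK}
\zeta\overline W>1-\zeta,\qquad \chi-(1-\chi)\overline W\ge\frac2K,\qquad K\ge2\overline W+3.
\end{equation}
The construction depends on a rational number $\delta>0$. {\it The constants implicit in $O(\cdot)$ depend only on $N$, $\zeta$ and $\chi$, and $\delta$ is taken sufficiently small in terms of these three numbers.}

Let $n:=6N+7$ and $m:=3N+4$. We write the points of $\R^n$ as
$$
x=(w,t,y,s_+,s_-,r_+,r_-,\alpha,\beta,v,z)\in\R^7\times\R^N\times\R^N\times\mathbb{C}^N\times\mathbb{C}^N.
$$
The coordinates of any other vector $u$ are denoted by $u[w]$, $u[z_i]$, and so on. We identify the signs $\pm$ with the numbers $\pm1$, and we set
$$
\ell_\pm(z):=\pm\re z_1+\sum_{i=2}^N\re z_i .
$$
For $\sigma\in\{+,-\}$, let $\C_\sigma$ be the polytope defined by
\begin{equation}\label{eq:Csigma}
\begin{gathered}
w=\sigma,\qquad \beta=\sigma\alpha,\qquad v=\sigma z,\qquad |\alpha_i|,\,|\re z_i|,\,|\im z_i|\le1\quad(i=1,\ldots,N),\\
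0\le t\le1,\qquad |y|\le1,\qquad -1\le r_+\le\ell_+(z),\qquad -1\le r_-\le\ell_-(z),\\
-\delta\le s_\sigma\le\delta^2(2+y),\qquad -\delta\le s_{-\sigma}\le-\delta^3 .
\end{gathered}
\end{equation}
The feasible set is $\C:=\conv(\C_+\cup\C_-)$, and every $g_j$ is its indicator function. Note that $\|x\|=O(1)$ on $\C$.

To define the objectives, put
\begin{equation}\label{eq:nuc}
\nu_i:=w+\ii\beta_i,\qquad c_i:=v_i-\nu_iz_i,\qquad i=1,\ldots,N.
\end{equation}
Let $\varphi_1,\ldots,\varphi_{3N}$ be the functions $\alpha_i$, $\re c_i$ and $\im c_i$ of $x$, for $i=1,\ldots,N$, and let
$$
\varphi_{3N+1}:=-(\varphi_1+\cdots+\varphi_{3N}),\qquad\varphi_{3N+2}:=r_+,\qquad\varphi_{3N+3}:=r_- .
$$
With $\kappa:=1/(8N)$ and $Q(x):=y/\delta+\|x\|^2/4$, we define
\begin{equation}\label{eq:objectives}
h_j(x):=Q(x)+\kappa\varphi_j(x)\quad(j=1,\ldots,m-1),\qquad h_m(x):=t+\frac12\big(w^2+s_+^2+s_-^2\big).
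\end{equation}
The starting points are taken in the nonempty open set $\U\subset\R^n$ defined by
\begin{equation}\label{eq:U}
\begin{gathered}
0<t<\delta^2,\qquad t/2<w<t,\qquad -t/2<s_\pm<0,\qquad |y|<\delta,\qquad |r_\pm+\delta|<\delta^2,\\
\delta<\alpha_i<2\delta,\qquad|\beta_i|<t,\qquad|v_i|<\delta^2,\qquad|z_i-\delta|<\delta^2\qquad(i=1,\ldots,N).
\end{gathered}
\end{equation}

Let us describe the role of each part. The objective $h_m$ makes the method zigzag between $\C_+$ and $\C_-$, with steps of order $1/k$. Through the variables $s_\pm$, it also rewards large values of $y$. This makes $h_1,\ldots,h_{3N+1}$ active in the subproblem, so that $\alpha_i$ and $c_i$ are preserved to first order. Combined with the zigzag, this forces $z_i$ to rotate with angular velocity $\alpha_i$, where time is the sum of the step sizes. Finally, $r_\pm$ decreases only when $\ell_\pm$, evaluated at the solution of the subproblem, falls below it. This happens more and more rarely.

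\begin{lemma}\label{le:basic}
The functions $h_1,\ldots,h_{m-1}$ are strongly convex quadratics, and $h_m$ is a convex quadratic. Assumptions (A1)--(A2) hold, and the smallest admissible constant is $L=1$. Moreover, $\U\subset\C$.
\end{lemma}
\begin{proof}
The Hessians of $\re c_i$ and $\im c_i$ have spectral norm $1$, so $\|\nabla^2\varphi_j\|\le2N$ for all $j$. Hence the eigenvalues of $\nabla^2h_j$ lie in $[1/4,3/4]$ for $j<m$, while those of $\nabla^2h_m$ are $0$ and $1$.

Let $x\in\U$. For each sign $\sigma$, let $u^\sigma$ have the same coordinates $t,y,r_\pm$ as $x$, and set
\begin{gather*}
u^\sigma[w]=\sigma,\qquad u^\sigma[\alpha]=\sigma u^\sigma[\beta]=\frac{\alpha+\sigma\beta}{1+\sigma w},\qquad u^\sigma[z]=\sigma u^\sigma[v]=\frac{z+\sigma v}{1+\sigma w},\\
u^\sigma[s_{-\sigma}]=-\delta^3,\qquad u^\sigma[s_\sigma]=\frac{2s_\sigma+(1-\sigma w)\delta^3}{1+\sigma w}.
\end{gather*}
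Then $x=\frac{1+w}2u^++\frac{1-w}2u^-$. We have $u^\sigma[z_i]=\delta+O(\delta^2)$, so $\ell_\pm(u^\sigma[z])\ge-O(\delta^2)\ge r_\pm$. Also $-2\delta^2\le u^\sigma[s_\sigma]\le2\delta^3$. The other constraints in \eqref{eq:Csigma} are immediate. Thus $u^\sigma\in\C_\sigma$ and $x\in\C$.
\end{proof}

In the rest of the paper, $L=1$.

\subsection{The gap function}

We now solve the subproblem \eqref{eq:gap} at the points that the method will visit.

\begin{definition}
A point $x\in\C$ is \emph{regular} if $w\ne0$ and, with $\sigma:=-\sign w$,
\begin{gather}
s_\sigma<0,\qquad |s_\pm|\le K|w|,\label{eq:R1}\\
t\le\delta^2,\qquad|y|\le\tfrac12,\qquad-2N\delta\le r_\pm<0,\qquad|\alpha_i|,\,|\beta_i|,\,|v_i|,\,|z_i|\le2\delta\quad(i=1,\ldots,N).\label{eq:R2}
\end{gather}
\end{definition}

\begin{lemma}\label{le:oracle}
Let $x$ be regular and $\sigma:=-\sign w$. The minimizers $p=x+d$ in \eqref{eq:gap} are exactly the points that satisfy
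\begin{gather}
p[w]=\sigma,\qquad p[t]=0,\qquad p[\alpha]=\alpha,\qquad p[\beta]=\sigma\alpha,\qquad p[v]=\sigma p[z],\label{eq:p1}\\
d[z_i]=\frac{\ii\alpha_iz_i+\sigma c_i}{1-\sigma\nu_i}\quad(i=1,\ldots,N),\qquad p[r_\pm]=\min\{r_\pm,\ell_\pm(p[z])\},\label{eq:p2}\\
p[s_\sigma]=\delta^2(2+p[y]),\qquad p[s_{-\sigma}]\in\argmin_{-\delta\le a\le-\delta^3}a\,s_{-\sigma},\qquad\langle\nabla Q(x),d\rangle=\langle\nabla h_m(x),d\rangle.\label{eq:p3}
\end{gather}
For these points, $\langle\nabla\varphi_j(x),d\rangle=0$ for $j\le3N+1$, all coordinates of $d$ other than $d[w]$ are $O(\delta)$, and
\begin{equation}\label{eq:theta}
\theta(x)=\langle\nabla Q(x),d\rangle=\langle\nabla h_m(x),d\rangle=-t-|w|\big(1+|w|+O(\delta)\big)<0.
\end{equation}
\end{lemma}
\begin{proof}
We first check that \eqref{eq:p1}--\eqref{eq:p3} define points of $\C_\sigma$. Since $\re(1-\sigma\nu_i)=1+|w|$, we have
\begin{equation}\label{eq:denominator}
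|1-\sigma\nu_i|=|\sigma-\nu_i|\ge1.
\end{equation}
As $c_i=O(\delta)$, the coordinates $t,\alpha,\beta,v,z,r_\pm$ of $p$ and of $d$ are $O(\delta)$. After substitution of $p[s_\sigma]$, the last equation in \eqref{eq:p3} is affine in $d[y]$, with slope $1/\delta+O(1)$ and constant term $O(1)$. It has a unique solution, and $d[y]=O(\delta)$. Hence $p\in\C_\sigma$. On $\C$ the coordinates $s_\pm$ lie in $[-\delta,3\delta^2]$, so $|d[s_\pm]|\le2\delta$. Together with \eqref{eq:R1}, this gives
$$
\bar\theta:=\langle\nabla h_m(x),d\rangle=-t-|w|\big(1+|w|+O(\delta)\big).
$$
The derivative of $c_i$ at $x$ in a direction $\Delta$ is
\begin{equation}\label{eq:Dc}
Dc_i(x)\Delta=\Delta[v_i]-\nu_i\Delta[z_i]-\big(\Delta[w]+\ii\Delta[\beta_i]\big)z_i .
\end{equation}
By \eqref{eq:p1} and \eqref{eq:p2}, we get $Dc_i(x)d=(\sigma-\nu_i)d[z_i]-c_i-\ii\sigma\alpha_iz_i=0$. Since also $d[\alpha]=0$, we have $\langle\nabla\varphi_j(x),d\rangle=0$ and $\langle\nabla h_j(x),d\rangle=\bar\theta$ for $j\le3N+1$. For the two remaining objectives, $\langle\nabla h_j(x),d\rangle=\bar\theta+\kappa d[r_\pm]\le\bar\theta$. Thus the value of the subproblem at $p$ is $\bar\theta$.

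Now let $u\in\C$ satisfy $\langle\nabla h_j(x),u-x\rangle\le\bar\theta$ for all $j\in\J$. It suffices to show that $u$ also satisfies \eqref{eq:p1}--\eqref{eq:p3}. Set
$$
\Delta:=u-p,\qquad\xi:=-\langle\nabla Q(x),\Delta\rangle,\qquad\eta:=|\Delta[w]|=1-\sigma u[w].
$$
We can write $u=(1-\eta/2)u'+(\eta/2)u''$ with $u'\in\C_\sigma$ and $u''\in\C_{-\sigma}$. In particular, $\|u-u'\|=O(\eta)$.

For $j\le3N+1$ we have $\kappa\langle\nabla\varphi_j(x),\Delta\rangle\le\xi$, and the left-hand sides add up to zero. Therefore $\xi\ge0$ and $\langle\nabla\varphi_j(x),\Delta\rangle=O(\xi)$. That is, $\Delta[\alpha_i]=O(\xi)$ and $Dc_i(x)\Delta=O(\xi)$. Since $u',p\in\C_\sigma$, we also have $\Delta[\beta]=\sigma\Delta[\alpha]+O(\eta)$ and $\Delta[v]=\sigma\Delta[z]+O(\eta)$. Using \eqref{eq:denominator} and \eqref{eq:Dc}, we conclude that
\begin{equation}\label{eq:Delta1}
\Delta[\alpha],\ \Delta[\beta],\ \Delta[v],\ \Delta[z]=O(\xi+\eta).
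\end{equation}
The inequalities for $j=3N+2$ and $j=3N+3$ give $u[r_\pm]\le r_\pm+\xi/\kappa$. From $u'\in\C_\sigma$ and \eqref{eq:Delta1} we get $u[r_\pm]\le\ell_\pm(p[z])+O(\xi+\eta)$. Hence $\Delta[r_\pm]\le O(\xi+\eta)$. Since $-2N\delta\le r_\pm<0$, it follows that
\begin{equation}\label{eq:Delta2}
r_\pm\Delta[r_\pm]\ge-O(\delta)(\xi+\eta).
\end{equation}
The constraint $s_\sigma\le\delta^2(2+y)$ is valid on all of $\C$, so $\Delta[s_\sigma]\le\delta^2\Delta[y]$. Moreover, $s_{-\sigma}u'[s_{-\sigma}]\ge s_{-\sigma}p[s_{-\sigma}]$ and $|u[s_{-\sigma}]-u'[s_{-\sigma}]|\le\delta\eta$. Thus
\begin{equation}\label{eq:Delta3}
\Delta[t]\ge0,\qquad w\Delta[w]=|w|\eta,\qquad s_\sigma\Delta[s_\sigma]\ge-\delta^2|s_\sigma|\Delta[y],\qquad s_{-\sigma}\Delta[s_{-\sigma}]\ge-K\delta|w|\eta .
\end{equation}
Consequently,
$$
0\ge\langle\nabla h_m(x),\Delta\rangle\ge\tfrac12|w|\eta-\delta^2|s_\sigma|\Delta[y].
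$$
As $0<|s_\sigma|\le K|w|$, this shows that $\Delta[y]\ge0$ and $\eta\le2K\delta^2\Delta[y]$. On the other hand, \eqref{eq:R2} and \eqref{eq:Delta1}--\eqref{eq:Delta3} imply
$$
-\xi=\frac{\Delta[y]}\delta+\frac12\langle x,\Delta\rangle\ge\Big(\frac1\delta-1\Big)\Delta[y]-O(\delta)(\xi+\eta)\ge\frac{\Delta[y]}{2\delta}-\frac\xi2 .
$$
It follows that $\xi=\Delta[y]=\eta=0$. Then $u\in\C_\sigma$, the vectors in \eqref{eq:Delta1} vanish, and the numbers $\Delta[t]$, $s_\pm\Delta[s_\pm]$ and $r_\pm\Delta[r_\pm]$ are nonnegative. The relations $\langle\nabla h_m(x),\Delta\rangle\le0$ and $\langle\nabla Q(x),\Delta\rangle=0$ force all these numbers to be zero. Hence $u$ agrees with $p$, except possibly in the coordinate $s_{-\sigma}$ when $s_{-\sigma}=0$. In either case $u$ satisfies \eqref{eq:p1}--\eqref{eq:p3}.
\end{proof}

\section{Lower bounds for the objective values}\label{sec:lower}

Throughout this section, $(x^k)$ is generated by Algorithm~\ref{alg} for the problem of Section~\ref{sec:problem}, from a point $x^0\in\U$, with $(\zeta,\chi)$-long or diminishing step sizes. The coordinates of $x^k$, and the quantities \eqref{eq:nuc} at $x^k$, carry the superscript $k$. We set $\alpha:=\alpha^0$ and
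$$
\sigma_k:=-\sign w^k,\qquad\tau_k:=\sum_{l=0}^{k-1}\lambda_l,\qquad
\eps_k:=\begin{cases}t^k&\text{for long step sizes},\\ 1/(k+1)&\text{for diminishing step sizes.}\end{cases}
$$

\subsection{Analysis of the iterates}

The next proposition shows that $z^k$ follows a rotation with frequency vector exactly $\alpha$. The choice of step sizes affects only its amplitudes, its phases and the times at which it is sampled.

\begin{proposition}\label{pr:iterates}
Every $x^k$ is regular, so the algorithm does not stop. For all $k$, we have $\alpha^k=\alpha$, $\sigma_{k+1}=-\sigma_k$, and
\begin{gather}
t^k\le\eps_k,\qquad|s^k_\pm|\le\eps_k,\qquad|w^k|\le K\eps_k,\label{eq:fast}\\
\tfrac12\eps_{k+1}\le\lambda_k\le K\eps_{k+1},\qquad\max\{1-\lambda_k,\tfrac12\}\,\eps_k\le\eps_{k+1}\le(1-\tfrac12\lambda_k)\,\eps_k.\label{eq:steps}
\end{gather}
Moreover, there are $Q^*\in\R$ and $A_i,c_i^*\in\mathbb{C}$, with $A_i=\delta+O(\delta^2)$, such that
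\begin{gather}
Q(x^k)=Q^*+O(\eps_k),\qquad c_i^k=c_i^*+O(\delta^2\eps_k),\qquad z_i^k=A_i\exp(\ii\alpha_i\tau_k)+O(\delta^2\eps_k),\label{eq:slow}\\
p^k[z_i]=(1+\ii\alpha_i)A_i\exp(\ii\alpha_i\tau_k)+\sigma_kc_i^*+O(\delta^2\eps_k).\label{eq:pz}
\end{gather}
\end{proposition}
\begin{proof}
Let $W_k:=|w^k|/\eps_k$ and $S_\pm^k:=s_\pm^k/\eps_k$. We prove by induction on $k$ that $x^k$ is regular, that \eqref{eq:steps} and the alternation of signs hold for all earlier steps, and that
\begin{equation}\label{eq:S}
-1\le S^k_{\sigma_k}<0,\qquad-1+K\delta^3\le S^k_{-\sigma_k}\le3K\delta^2 .
\end{equation}
We also include the following bounds on $W_k$ in the induction. For long steps, $1/K\le W_k\le\overline W$. For diminishing steps, $W_0<1$, $W_k=1+1/k$ for odd $k$, and $W_k=1$ for even $k\ge2$.

These statements imply \eqref{eq:fast}, since $t^k=0$ for $k\ge1$ in the diminishing case. They hold for $k=0$ by \eqref{eq:U}. Assume that they hold up to $k$. Then Lemma~\ref{le:oracle} describes $p^0,\ldots,p^k$. In particular, $\alpha^{k+1}=\alpha$ and
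\begin{equation}\label{eq:tw}
t^{k+1}=(1-\lambda_k)t^k,\qquad\sigma_kw^{k+1}=\lambda_k-(1-\lambda_k)|w^k| .
\end{equation}

{\it The variable $w$.} For diminishing steps, \eqref{eq:steps} is immediate. Moreover, \eqref{eq:tw} gives $\sigma_kw^{k+1}/\eps_{k+1}=2-kW_k/(k+1)$. This yields $\sigma_{k+1}=-\sigma_k$ and the stated value of $W_{k+1}$.

For long steps we have $|w^k|\le\overline Wt^k=O(\delta^2)$. Lemma~\ref{le:oracle} then gives $\|d^k\|^2=1+O(\delta^2)$ and $|\theta(x^k)|=t^k(1+W_k+O(\delta))$. Since $|d^k[w]|\ge1$, we have
$$
h_m(x^{k+1})\ge h_m(x^k)+\lambda_k\theta(x^k)+\lambda_k^2/2 .
$$
Hence \eqref{eq:armijo} implies $\lambda_k\le2(1-\zeta)|\theta(x^k)|$. Together with \eqref{eq:long}, this gives
$$
\chi(1+W_k)-O(\delta)\le\frac{\lambda_k}{t^k}\le2(1-\zeta)(1+W_k)+O(\delta).
$$
Thus $\lambda_k=O(\delta^2)$, and \eqref{eq:steps} follows from \eqref{eq:tw}, $\chi>1/2$ and \eqref{eq:WK}. By \eqref{eq:tw}, we also have $\sigma_kw^{k+1}/t^{k+1}=\lambda_k/t^k-W_k+O(\delta)$. Using $\chi\le1$, $\zeta\le1/2$ and $W_k\le\overline W$, we obtain
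$$
\chi-(1-\chi)\overline W-O(\delta)\le\frac{\sigma_kw^{k+1}}{t^{k+1}}\le\overline W-2\big(\zeta\overline W-(1-\zeta)\big)+O(\delta).
$$
By \eqref{eq:WK}, it follows that $\sigma_{k+1}=-\sigma_k$ and $1/K\le W_{k+1}\le\overline W$.

{\it The variables $s_\pm$.} By \eqref{eq:steps},
$$
S_\pm^{k+1}=\Pi_kS_\pm^k+\Lambda_k\,p^k[s_\pm],\qquad \Pi_k:=\frac{(1-\lambda_k)\eps_k}{\eps_{k+1}}\in[0,1],\qquad\Lambda_k:=\frac{\lambda_k}{\eps_{k+1}}\in[\tfrac12,K].
$$
Write $\sigma=\sigma_k$. Since $p^k[s_\sigma]\in[\delta^2,3\delta^2]$, we get $-1+\delta^2/2\le S_\sigma^{k+1}\le3K\delta^2$. For the other sign there are three cases.
\begin{itemize}
\item If $S^k_{-\sigma}<0$, then $p^k[s_{-\sigma}]=-\delta^3$ and $-1\le S^{k+1}_{-\sigma}<0$.
\item If $S^k_{-\sigma}=0$, then $p^k[s_{-\sigma}]\in[-\delta,-\delta^3]$ and $-K\delta\le S^{k+1}_{-\sigma}<0$.
\item If $S^k_{-\sigma}>0$, then $p^k[s_{-\sigma}]=-\delta$ and $-K\delta\le S^{k+1}_{-\sigma}\le3K\delta^2-\delta/2<0$.
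\end{itemize}
As $\sigma_{k+1}=-\sigma$, this proves \eqref{eq:S} for $k+1$. Since $W_{k+1}\ge1/K$, the point $x^{k+1}$ satisfies \eqref{eq:R1}.

{\it The remaining variables.} By \eqref{eq:steps}, for all $l\le k$,
\begin{equation}\label{eq:summable}
\lambda_l^2\le K\lambda_l\eps_l\le2K(\eps_l-\eps_{l+1}).
\end{equation}
Since $\eps_0\le1$, the sums of $\lambda_l^2$ and of $\lambda_l\eps_l$ over $l\le k$ are $O(1)$.

Fix $i$ and omit it from the notation. By \eqref{eq:p1}, step $l$ multiplies $\beta-\alpha w$ by $1-\lambda_l$. Since $|\beta^0-\alpha w^0|\le2\eps_0$, it follows from \eqref{eq:steps} that $|\beta^l-\alpha w^l|\le2\eps_l$. Hence $\nu^l=O(\eps_l)$. The function $c$ is quadratic and its derivative along $d^l$ vanishes, so
$$
c^{l+1}-c^l=-\lambda_l^2\big(d^l[w]+\ii d^l[\beta]\big)d^l[z].
$$
By \eqref{eq:p2} and \eqref{eq:denominator}, $|d^l[z]|\le4\delta^2+|c^l|$. Therefore $4\delta^2+|c^{l+1}|\le(1+3\lambda_l^2)(4\delta^2+|c^l|)$. As $c^0=O(\delta^2)$, we conclude that $c^l=O(\delta^2)$ for all $l\le k+1$, with a constant independent of $k$. Consequently, for $l\le k$,
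\begin{equation}\label{eq:cz}
c^{l+1}-c^l=O(\delta^2\lambda_l\eps_l),\qquad d^l[z]=\ii\alpha z^l+\sigma_lc^l+O(\delta^2\eps_l).
\end{equation}
To remove the oscillating term $\sigma_lc^l$, let $Z^l:=z^l-c^lw^l$. Using $w^{l+1}-w^l=\lambda_l(\sigma_l-w^l)$ and \eqref{eq:cz}, we get
$$
Z^{l+1}=(1+\ii\alpha\lambda_l)Z^l+O(\delta^2\lambda_l\eps_l)=\exp(\ii\alpha\lambda_l)Z^l+O(\delta^2\lambda_l\eps_l),
$$
that is,
\begin{equation}\label{eq:Z}
\exp(-\ii\alpha\tau_{l+1})Z^{l+1}-\exp(-\ii\alpha\tau_l)Z^l=O(\delta^2\lambda_l\eps_l).
\end{equation}
Summing over $l\le k$ and using $Z^0=\delta+O(\delta^2)$, we obtain $|z^{k+1}|=\delta+O(\delta^2)$. Then $|v^{k+1}|=|c^{k+1}+\nu^{k+1}z^{k+1}|\le\delta+O(\delta^2)$. Also $|\beta^{k+1}|\le2\delta$, because $\beta^{k+1}$ is a convex combination of $\beta^k$ and $\sigma_k\alpha$. The same estimates give $|p^k[z]|=\delta+O(\delta^2)$ for every index $i$. Thus \eqref{eq:p2} yields $-2N\delta\le r_\pm^{k+1}\le r_\pm^k<0$. Finally, by \eqref{eq:theta},
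\begin{equation}\label{eq:Q}
Q(x^{l+1})-Q(x^l)=\lambda_l\theta(x^l)+\tfrac14\lambda_l^2\|d^l\|^2=O(\lambda_l\eps_l).
\end{equation}
Hence $Q(x^{k+1})=O(1)$ and $y^{k+1}=\delta(Q(x^{k+1})-\|x^{k+1}\|^2/4)=O(\delta)$. This proves \eqref{eq:R2} for $x^{k+1}$ and completes the induction.

By \eqref{eq:summable}, $\sum_{l\ge k}\lambda_l\eps_l\le2\eps_k$. Summing the increments in \eqref{eq:cz}, \eqref{eq:Z} and \eqref{eq:Q} over $l\ge k$ gives \eqref{eq:slow}. Then \eqref{eq:pz} follows from \eqref{eq:slow} and the second relation in \eqref{eq:cz}.
\end{proof}

\begin{corollary}\label{cr:time}
We have $\tau_k\to\infty$ and $\lambda_k\le4K\lambda_{k+1}$ for all $k$. Moreover,
\begin{equation}\label{eq:time}
\eps_l\le\eps_k\exp\Big(-\frac{\tau_l-\tau_k}2\Big)\quad(l\ge k\ge0),\qquad\eps_k\le\frac2k,\quad\tau_k\le2K(1+\ln k)\quad(k\ge1).
\end{equation}
\end{corollary}
\begin{proof}
The difference $1/\eps_{k+1}-1/\eps_k$ equals $\lambda_k/\eps_{k+1}$ for long steps and $1$ for diminishing steps. In both cases it lies in $[1/2,K]$, so $k/2\le1/\eps_k\le1/\eps_0+Kk$. All the statements now follow from \eqref{eq:steps}.
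\end{proof}

\subsection{Analysis of the objective values}

It remains to study the nonincreasing sequences $(r_+^k)$ and $(r_-^k)$. Write $(1+\ii\alpha_i)A_i=R_i\exp(\ii\psi_i)$, where $R_i=\delta+O(\delta^2)$ and $\psi_i=O(\delta)$ are real. Let $\Theta(\tau):=\psi+\tau\alpha\in\R^N$ and
$$
V_\pm(\tau):=R_1\big(1\pm\cos\Theta_1(\tau)\big)+\sum_{i=2}^NR_i\big(1+\cos\Theta_i(\tau)\big).
$$
The functions $V_+$ and $V_-$ are small only when $\Theta(\tau)$ is close, modulo $2\pi$, to $\vartheta^+:=(\pi,\pi,\ldots,\pi)$ and to $\vartheta^-:=(0,\pi,\ldots,\pi)$, respectively. Indeed, $1-\cos a\ge2a^2/\pi^2$ on $[-\pi,\pi]$ and $R_i\ge\delta/2$, so
\begin{equation}\label{eq:V}
V_\pm(\tau)\ge\frac\delta{10}\,|\Theta(\tau)-\vartheta^\pm|_{\mathbb T}^2 .
\end{equation}
Define
$$
b_k^\pm:=r_\pm^k+\sum_{i=1}^NR_i+|\ell_\pm(c^*)| .
$$
We omit the sign when a statement holds for both signs. By \eqref{eq:p2} and \eqref{eq:pz},
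\begin{equation}\label{eq:rec}
b_{k+1}=(1-\lambda_k)b_k+\lambda_k\min\big\{b_k,\ V(\tau_k)+|\ell(c^*)|+\sigma_k\ell(c^*)+O(\delta^2\eps_k)\big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:rec2}
b_k\ge b_{k+1}\ge(1-\lambda_k)b_k+\lambda_k\min\big\{b_k,\ V(\tau_k)-\delta\eps_k/2\big\}.
\end{equation}
The next two lemmas show that $b_k$ tends to zero for typical $\alpha$, and that it can do so only slowly.

\begin{lemma}\label{le:limit}
If the coordinates of $\alpha$ are rationally independent, then $\lim_kb_k\le0$.
\end{lemma}
\begin{proof}
Suppose that $b_k\ge3\eta>0$ for all $k$. By Lemma~\ref{le:kronecker} and the Lipschitz continuity of $V$, there are intervals $I$ of a fixed positive length, arbitrarily far from the origin, on which $V\le\eta$.

Since $\sigma_k$ alternates, $|\ell(c^*)|+\sigma_k\ell(c^*)=0$ for all $k$ of a certain parity. For large $k$ of this parity with $\tau_k\in I$, equation \eqref{eq:rec} gives $b_{k+1}\le b_k-\eta\lambda_k$. We know that $\tau_k\to\infty$, $\lambda_k\to0$ and $\lambda_{k-1}\le4K\lambda_k$. Hence, for every sufficiently distant $I$, the sum of $\lambda_k$ over these indices is at least a fixed fraction of the length of $I$. So $b_k$ decreases by a fixed positive amount infinitely often, which is a contradiction.
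\end{proof}

\begin{lemma}\label{le:slow}
Assume that $\alpha$ satisfies \eqref{eq:dioph} for some $\gamma\in(0,2]$. Then there is $C>0$, depending only on $\delta$, $\alpha$ and $\gamma$, such that
$$
b_k\ge C(1+\tau_k)^{-\gamma},\qquad\forall k\ge0 .
$$
\end{lemma}
\begin{proof}
We first show that $\eps_k$ is negligible by the time $b_k$ becomes small. We have $b_0\ge(N-1)\delta-O(\delta^2)\ge\delta/2$. If $0\le\tau\le1/(2\delta)$, then $|\Theta_2(\tau)|\le1+O(\delta)\le\pi/3$, and hence $V(\tau)\ge\delta$. By \eqref{eq:rec2}, $b_{k+1}\ge\delta/2$ as long as $\tau_k\le1/(2\delta)$.

Let $k_0$ be the first index with $b_{k_0}<\delta^4$. If there is none, the lemma holds. Otherwise $\tau_{k_0-1}>1/(2\delta)$. By \eqref{eq:time} and \eqref{eq:steps}, both $\eps_{k_0-1}$ and $\lambda_{k_0-1}$ are then at most $K\exp(-1/(4\delta))$. Now \eqref{eq:rec2} and $V\ge0$ give $b_{k_0}\ge\delta^4/2\ge\eps_{k_0}$.

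We next estimate the time needed to halve $b_k$. Suppose that
\begin{equation}\label{eq:stage}
\eps_k\le b_k<\delta^4,
\end{equation}
and that $k'$ is the first index with $b_{k'}<b_k/2$. Let $\rho:=\sqrt{20b_k/\delta}\le5\delta^{3/2}$. We claim that
\begin{equation}\label{eq:claim}
b_{k'}\ge\frac{b_k}4,\qquad\tau_{k'}-\tau_k\ge\frac{q_\alpha(\rho)}{24\rho}.
\end{equation}
For $k\le l<k'$ we have $\lambda_l\le Kb_k\le\min\{1/8,\rho/\delta\}$. Moreover, by \eqref{eq:rec2},
$$
b_l-b_{l+1}\le\lambda_l\max\{0,\,2b_k-V(\tau_l)\}.
$$
Taking $l=k'-1$ gives the first inequality in \eqref{eq:claim}. By \eqref{eq:V}, the right-hand side vanishes unless $\tau_l$ belongs to $T:=\{\tau\mid|\Theta(\tau)-\vartheta|_{\mathbb T}\le\rho\}$. Since $b_k-b_{k'}>b_k/2$, we obtain
\begin{equation}\label{eq:visits}
\sum_{k\le l<k',\ \tau_l\in T}\lambda_l>\frac14 .
\end{equation}

Let $\tau\le\tau'$ be two points of $T$. Then $|(\tau'-\tau)\alpha|_{\mathbb T}\le2\rho$, so $|(\tau'-\tau)\alpha_1-2\pi q|\le2\rho$ for some integer $q\ge0$. If $q=0$, then $\tau'-\tau\le2\rho/\delta$. If $q\ge1$, then $\alpha_i/\alpha_1\le2$ gives $\dist(q\alpha_i/\alpha_1,\Z)\le6\rho/(2\pi)\le\rho$ for all $i$. In this case $q\ge q_\alpha(\rho)$ and
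$$
\tau'-\tau\ge\frac{2\pi q-2\rho}{2\delta}\ge D:=\frac{q_\alpha(\rho)}\delta .
$$
Thus the points of $T$ in any half-open interval of length $D$ are within $2\rho/\delta$ of each other. Such an interval contributes at most $2\rho/\delta+\rho/\delta$ to the sum in \eqref{eq:visits}, where the second term accounts for the last step that starts in it. Therefore
$$
\frac14<\Big(1+\frac{\tau_{k'}-\tau_k}D\Big)\frac{3\rho}\delta .
$$
As $3\rho/\delta\le1/8$, this proves \eqref{eq:claim}. In particular, $\tau_{k'}-\tau_k\ge3$. Then \eqref{eq:time} gives $\eps_{k'}\le\eps_k/4\le b_{k'}$, so $k'$ again satisfies \eqref{eq:stage}.

Starting from $k_0$, define $k_{h+1}$ as the first index with $b_{k_{h+1}}<b_{k_h}/2$, and as $+\infty$ if there is none. If $k<k_1$, then $b_k\ge\delta^4/4$. Otherwise $k_{h+1}\le k<k_{h+2}$ for some $h\ge0$. In that case, \eqref{eq:claim} and \eqref{eq:dioph} give
$$
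b_k\ge\frac{b_{k_h}}8,\qquad\tau_k\ge\tau_{k_{h+1}}-\tau_{k_h}\ge C'\,b_{k_h}^{-1/\gamma},
$$
where $C'>0$ depends only on $\delta$, $\alpha$ and $\gamma$. The lemma follows.
\end{proof}

We can now prove the main result. Recall that $\E_k$ is defined in \eqref{eq:error}.

\begin{theorem}\label{th:main}
Let $N\ge2$, $\zeta\in(0,1/2]$ and $\chi\in(1-\zeta,1]$. There exist a polytope $\C\subset\R^{6N+7}$, a nonempty open set $\U\subset\C$, and $m=3N+4$ convex quadratic functions $h_j$, all but one strongly convex, with rational data and $L=1$, for which the following holds. Call a \emph{run} any sequence generated by Algorithm~\ref{alg} for problem \eqref{eq:constrained}, with any solutions of the subproblems and with $(\zeta,\chi)$-long or diminishing step sizes.
\begin{itemize}
\item[(i)] Every run from a point of $\U$ is infinite and satisfies $|\theta(x^k)|=O(1/k)$. Each of its limit points $x^*$ is weakly Pareto optimal, and $F(x^k)\to F(x^*)$.
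\item[(ii)] For almost every $x^0\in\U$, every run from $x^0$ and every $\gamma>2/N$,
$$
\E_k\ge\frac1{(\ln k)^\gamma}\qquad\text{for all sufficiently large }k.
$$
\item[(iii)] For every sequence of positive numbers $a_k\to0$, there is a residual subset of $\U$ such that every run from a point of this subset satisfies
$$
\limsup_{k\to\infty}\frac{\E_k}{a_k}=+\infty .
$$
\end{itemize}
\end{theorem}
\begin{proof}
We take the problem of Section~\ref{sec:problem}, which has the stated form by Lemma~\ref{le:basic}. By Proposition~\ref{pr:iterates}, every run from $\U$ is infinite. By \eqref{eq:theta}, \eqref{eq:fast} and \eqref{eq:time}, both $|\theta(x^k)|$ and $h_m(x^k)$ are $O(1/k)$. Since $h_m\ge0$ on $\C$, every limit point minimizes $h_m$ over $\C$, and so it is weakly Pareto optimal. The other objectives converge by \eqref{eq:slow} and the monotonicity of $(r_\pm^k)$. This proves (i).

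Assume that the coordinates of $\alpha$ are rationally independent. This holds for a set of starting points that is residual and of full measure in $\U$. Applying \eqref{eq:slow} and Lemma~\ref{le:limit} to the two objectives $Q+\kappa r_\pm$, we obtain
\begin{equation}\label{eq:Eb}
\E_k\ge\kappa\max\{b_k^+,b_k^-\}-O(1/k).
\end{equation}

To prove (ii), let $\alpha$ also satisfy \eqref{eq:dioph} for all exponents in $(2/N,2]$. By Lemma~\ref{le:dioph}, this holds for almost every $x^0\in\U$. Given $\gamma>2/N$, choose $\gamma'\in(2/N,\min\{\gamma,2\})$. Lemma~\ref{le:slow}, \eqref{eq:time} and \eqref{eq:Eb} give
$$
\E_k\ge\kappa C\big(1+2K(1+\ln k)\big)^{-\gamma'}-O(1/k),
$$
which exceeds $(\ln k)^{-\gamma}$ for all large $k$.

We turn to (iii). For each odd integer $q\ge1$, choose an integer $k(q)\ge q^3$ with $a_{k(q)}\le q^{-3}$, and consider the open set
$$
\U_q:=\Big\{x^0\in\U\ \Big|\ |q\alpha_1-q'\alpha_2|<\frac1{k(q)}\ \text{ for some }q'\in\Z\Big\}.
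$$
For every $q_0$, the fractions with odd denominator $q\ge q_0$ are dense in $\R$. Hence the union of the corresponding sets $\U_q$ is dense in $\U$. It follows that the points that belong to infinitely many $\U_q$, and for which $\alpha$ has rationally independent coordinates, form a residual set.

Consider a run from such a point $x^0$. Let $q$ be large with $x^0\in\U_q$, and let $q'$ be the corresponding integer, so that $|q'|\le3q$. On the interval $[0,k(q)]$, the function $q\Theta_1(\tau)-q'\Theta_2(\tau)$ stays within $1$ of its initial value. Since $q$ is odd, the two numbers $q\vartheta_1^\pm-q'\vartheta_2^\pm$ differ by $\pi$ modulo $2\pi$. So one of them is at distance at least $\pi/2$ from this initial value, modulo $2\pi$. For the corresponding sign and all $\tau\in[0,k(q)]$, we get
$$
|\Theta(\tau)-\vartheta|_{\mathbb T}\ge\frac{\pi/2-1}{q+|q'|}\ge\frac1{8q},\qquad\text{and hence}\qquad V(\tau)\ge\frac{\delta}{640\,q^2}.
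$$

Let $l$ be the first index with $\tau_l\ge q-1$. Then $\tau_l\le q$, and Lemma~\ref{le:slow} with $\gamma=2$ gives $b_k\ge C(1+q)^{-2}$ for all $k\le l$. For $l\le k<k(q)$ we have $\tau_k\le k\le k(q)$ and $\eps_k\le\exp(-(q-1)/2)$. Thus, for large $q$, inequality \eqref{eq:rec2} yields $b_{k+1}\ge\min\{b_k,\delta/(1280q^2)\}$ for these $k$. Altogether,
$$
b_{k(q)}\ge\min\Big\{\frac C{(1+q)^2},\ \frac\delta{1280\,q^2}\Big\}.
$$
Since $k(q)\ge q^3$, it follows from \eqref{eq:Eb} that $\E_{k(q)}\ge C''q^{-2}\ge C''q\,a_{k(q)}$, with $C''>0$ independent of $q$. This holds for infinitely many $q$, which proves (iii).
\end{proof}

By Lemma~\ref{le:long}, the theorem applies to the adaptive step size and to the Armijo searches listed in that lemma. The choice $N=2$ gives the problem with $19$ variables and $10$ objectives announced in the abstract. Larger values of $N$ give the following iteration-complexity bound.

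\begin{corollary}
Let $M>0$, and consider the problem of Theorem~\ref{th:main} with $N\ge2$ and $N>2M$. For almost every $x^0\in\U$, every run from $x^0$ and all sufficiently small $\epsilon>0$, the first index from which $F(x^k)\preceq F(x^*)+\epsilon e$ holds permanently is at least $\exp(\epsilon^{-M})$. In contrast, $|\theta(x^k)|\le\epsilon$ holds permanently after $O(1/\epsilon)$ iterations.
\end{corollary}
\begin{proof}
Apply items (i) and (ii) of Theorem~\ref{th:main}, the latter with $\gamma=1/M$.
\end{proof}

\begin{remark}
The step size proposed in \cite{ChenZhaoTangYang} minimizes $\max_j\big(\lambda\langle\nabla h_j(x^k),d^k\rangle+L_j\lambda^2\|d^k\|^2/2\big)$ over $[0,1]$, where $L_j$ is a Lipschitz constant of $\nabla h_j$. Take the exact constants. At a regular point the maximum is attained by $j=m$, because $L_m=1$ is the largest of them and \eqref{eq:theta} holds. Along our runs this step size therefore equals the adaptive one, and Theorem~\ref{th:main} applies to it.
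\end{remark}

\begin{remark}
By \eqref{eq:slow}, each run from $\U$ has more than one limit point. All of them have the same objective vector, and the midpoint of two of them is strictly better in the strongly convex objectives and no worse in $h_m$. Hence these limit points are weakly Pareto optimal but not Pareto optimal.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The minimum over the objectives in the $O(1/k)$ estimates of \cite{AFP21,AFP23} cannot be replaced by a maximum, whatever rate is put in place of $1/k$. This remains true for convex quadratic objectives on a polytope, and with a constant that may depend on the problem and on the starting point. The objective vector converges at the rate $O(k^{-1/2})$ when all smooth parts are strongly convex, and a single merely convex objective can remove every rate.

Three cases are not settled by our construction. It uses at least ten objectives, and we do not know whether a polynomial rate holds for two. It does not treat runs whose limit is Pareto optimal. It also needs steps that are long enough to keep the zigzag strictly alternating, so it does not cover Armijo searches that halve the trial step.

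\end{document}
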